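# Approximately-isometric embeddings in a dimension polynomial in the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map is $\mu$-isometric if it changes every pairwise distance by at most $\mu$. Dictionary methods construct such maps for diffusion coordinates, but their dimension is not controlled by the smallest dimension in which such a map exists.

We prove that if every $k+2$ points of a Euclidean dataset have a $\mu$-isometric map into $\mathbb R^k$, then the entire dataset has a $k^{O(1)}\mu$-isometric map into dimension $O(k^3\log^2(k+1))$. The map is computed in expected polynomial time, and neither bound depends on the size, diameter or conditioning of the dataset. In dimension $(2k/\varepsilon)^{O(k)}$, the same construction attains $2+\varepsilon$ times the smallest error possible in $\mathbb R^k$. Both algorithms extend to arbitrary dissimilarities at the cost of a constant factor. We also show that linear maps cannot give such guarantees, and that the first statement requires increasing the dimension by a factor of at least $15/8-o(1)$.

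*Keywords:* Dimensionality reduction; Diffusion maps; Multidimensional scaling; Additive distortion; Menger's theorem

## 1. Introduction

Kernel methods such as Diffusion Maps (DM) [9] represent a dataset by Euclidean points whose distances express the similarities in the data. An exact representation of $n$ points may require $n-1$ coordinates, so it is usually replaced by a shorter one. When rare points matter, the error of this replacement has to be controlled for every pair.

Salhov, Bermanis, Wolf and Averbuch [19] formalized this requirement by the notion of $\mu$-isometric maps. Their algorithm selects a dictionary of data points and assigns one coordinate to each member. Its membership test is designed to keep every point within $\mu/2$ of an isometric copy of its image. Like spectral truncation, this approach requires the data to lie near a low dimensional subspace. Preserving distances is a much weaker requirement: some sets have a $\mu$-isometric map into the plane, while every linear map with comparable error needs about $\sqrt n$ coordinates (Section 6). We therefore ask for an algorithm that competes with the best of *all* maps into $\mathbb R^k$.

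This is multidimensional scaling under the maximum error. A factor 2 approximation is known on the line [11], and a constant factor is known in the rectilinear plane [6]. In the Euclidean plane, a constant factor is attained in [7] in time that is quasi-polynomial for polynomially bounded spread. For general $k$, the available bounds depend on the dataset. A set of diameter $\Delta\ge\mu$ that is $\mu$-isometric to a subset of $\mathbb R^k$ is only guaranteed to lie within order $\sqrt{\mu\Delta}$ of a $k$-flat [21]. Perturbation bounds for classical scaling and trilateration deteriorate as the configuration becomes thin [3]. Random projections [12] have an error proportional to the distance itself. The approximation scheme in [2] concerns the mean squared error and has an additive term proportional to the mean squared distance.

A related question is whether small subsets determine the required dimension. Menger [15] proved that a metric space embeds isometrically in $\mathbb R^k$ if all its subsets of $k+3$ points do. For Euclidean sets, $k+2$ points suffice. Under multiplicative distortion, small subsets do not control embeddability in the plane [14].

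In this paper, we answer both questions for the additive error of Euclidean datasets, up to polynomial factors in $k$. Our algorithm either finds $k+2$ points that have no $\mu$-isometric map into $\mathbb R^k$, or embeds the entire dataset in dimension $k^{O(1)}$ with error $k^{O(1)}\mu$. To our knowledge, no polynomial-time algorithm was known for general $k$ whose dimension and approximation ratio are both bounded by functions of $k$ alone.

The construction replaces the single dictionary of [19] by local dictionaries at all scales, and fuses them by isometries that vary from point to point. Several of its ingredients are borrowed. Gluing by a partition of unity whose squares sum to one is in the spirit of Nash [18]. Coloring patches and reusing coordinates across scales is due to Assouad [4], and Tao [20] used orthogonality between successive scales to keep a dimension bounded. The new elements are an exchange of coordinates that affects short distances only to second order (Section 4), and a rule for choosing these coordinates that makes the errors in long distances summable over any number of scales (Section 5).

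Section 2 states the results. Section 3 constructs local dictionaries. Sections 4 and 5 present and analyze the algorithm. Section 6 gives lower bounds, and Section 7 discusses what remains open. Two technical proofs appear in the appendices.

## 2. Problem formulation

Let $X$ be a set of $n$ points with a dissimilarity $d$, that is, a symmetric nonnegative function that vanishes on the diagonal. Let $\Delta=\max d$. We call $X$ *Euclidean* if it is a subset of a Euclidean space and $d(x,y)=\|x-y\|$. The letter $C$ denotes absolute constants. Running times count real arithmetic operations, with elementary functions and the SVD as primitives.

**Definition 2.1** *(cf. [19]).* A map $f:X\to\mathbb R^k$ is *$\mu$-isometric* if $\big|\|f(x)-f(y)\|-d(x,y)\big|\le\mu$ for all $x,y\in X$. The least $\mu$ for which such a map exists is denoted by $\mu_k(X)$. Its local version is
$$\beta_k(X)=\max\{\mu_k(Y):Y\subseteq X,\ |Y|\le k+2\}.$$

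Clearly $\beta_k(X)\le\mu_k(X)$. The main result reverses this inequality in a larger dimension.

**Theorem 2.1.** *For every $k\ge1$ there is $D=O(k^3\log^2(k+1))$ such that every finite Euclidean set $X$ satisfies*
$$\mu_D(X)\le Ck^{19}\beta_k(X).$$
*Moreover, given $X$, $k$ and $\mu>0$, a randomized algorithm returns either a subset $Y$ with $|Y|\le k+2$ and $\mu_k(Y)>\mu$, or a $Ck^{19}\mu$-isometric map $X\to\mathbb R^D$. Its expected running time is polynomial in $n$, $k$ and $\log(2+\Delta/\mu)$.*

More coordinates give a ratio that does not depend on $k$.

**Theorem 2.2.** *Let $X$ be Euclidean and $0<\varepsilon<1$. Given a positive $\mu\ge\mu_k(X)$, one can compute a $(2+\varepsilon)\mu$-isometric map into dimension $D=(2k/\varepsilon)^{O(k)}$, in expected time polynomial in $n$, $D$ and $\log(2+\Delta/\mu)$.*

**Corollary 2.3.** *Let $d$ be an arbitrary dissimilarity on $X$. Given a positive $\mu\ge\mu_k(X)$, one can compute a $Ck^{19}\mu$-isometric map and a $(5+\varepsilon)\mu$-isometric map, with the dimensions and running times of Theorems 2.1 and 2.2, respectively.*

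**Proof.** The conditions
$$\max\{d(x,y)-\mu,0\}^2\le\|f(x)-f(y)\|^2\le(d(x,y)+\mu)^2$$
are feasible and are linear in the Gram matrix of $f$. Semidefinite programming therefore gives a $(1+\varepsilon)\mu$-isometric map $f:X\to\mathbb R^n$. Its image satisfies $\mu_k(f(X))\le(2+\varepsilon)\mu$. Apply the two theorems to this image and rescale $\varepsilon$. □

### 2.1. Diffusion map

For a dataset $M$ and a width $\theta>0$, let $q(x)=\sum_{z\in M}e^{-\|x-z\|^2/\theta}$ and $p(x,z)=e^{-\|x-z\|^2/\theta}/q(x)$. The DM $\Phi$ satisfies
$$\|\Phi(x)-\Phi(y)\|^2=\sum_{z\in M}\frac{(p(x,z)-p(y,z))^2}{q(z)}.$$
The theorems apply to $X=\Phi(M)$, and likewise at any other diffusion time.

Diffusion coordinates are as general as arbitrary Euclidean sets. Indeed, let $X$ be centered, with covariance $\Sigma$ that is invertible on its span, and take $M=\Sigma^{-1/4}X$. As $\theta\to\infty$, we have $q\to n$ and
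$$p(x,z)-p(y,z)=\frac{2\langle x-y,z\rangle}{n\theta}+O(\theta^{-2}).$$
Since $M$ has covariance $\Sigma^{1/2}$, its diffusion distances multiplied by $n\theta/2$ converge to the distances of $X$. Hence the lower bounds in Section 6 also hold for Gaussian diffusion maps.

## 3. Local dictionaries

In Sections 3–5, $X$ is Euclidean and is scaled so that $\mu=1$. Balls and neighborhoods are taken in $X$. A *witness* is a subset $Y$ with $|Y|\le k+2$ and $\mu_k(Y)>1$.

Consider a finite family of vectors of rank at least $i$. We call $i$ independent members a *dictionary* if no exchange of one of them for another member multiplies their volume by more than 2. This is the barycentric spanner construction of [5]. Greedy selection attains at least $1/i!$ of the largest volume [8], so at most $\log_2 i!$ further exchanges produce a dictionary.

Lemma 3.1 describes the data as seen from a point $c$ at resolution $r$. It includes the distant points, whose directions constrain every later modification near $c$.

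**Lemma 3.1.** *Let $c\in Y\subseteq X$ and $r,\lambda\ge1$. Let $\Psi$ map $Y$ into a Euclidean space, with*
$$\big|\|\Psi(x)-\Psi(y)\|^2-d(x,y)^2\big|\le\lambda(r+d(x,y)),\qquad x,y\in Y.$$
*In polynomial time, one finds either a witness or a linear subspace of dimension at most $k$ that is within $9k\sqrt{\lambda/r}$ of all the vectors*
$$u_y=\frac{\Psi(y)-\Psi(c)}{r+d(y,c)},\qquad y\in Y.$$
*In the second case, if $Y$ lies in the ball of radius $r$ about $c$, then $\Psi(Y)$ is within $18k\sqrt{\lambda r}$ of a $k$-flat through $\Psi(c)$, and hence of a linear subspace of dimension at most $k+1$.*

**Proof.** We may assume that the vectors $u_y$ have rank greater than $k$. Choose a dictionary $u_{y_1},\dots,u_{y_k}$ and any $y_0\in Y$. Suppose that $\{c,y_0,\dots,y_k\}$ has a 1-isometric map $f$ into $\mathbb R^k$.

On this set, the squared distances of $f$ and $\Psi$ differ by at most $3\lambda(r+d)$. Write $d_i=d(y_i,c)$. By polarization, the inner products of the vectors $u_{y_i}$ differ from those of the vectors $(f(y_i)-f(c))/(r+d_i)$ by at most
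$$\frac{9\lambda(r+d_i+d_j)}{2(r+d_i)(r+d_j)}\le\frac{9\lambda}{2r}.$$
The latter $k+1$ vectors satisfy a linear relation with coefficients $a_i$ such that $\max|a_i|=1$. Thus
$$\Big\|\sum_i a_iu_{y_i}\Big\|\le(k+1)\sqrt{9\lambda/(2r)},$$
and some $u_{y_i}$ is within this distance of the span of the others.

The volume of those others is at most twice the volume of the dictionary. Computing the volume of all $k+1$ vectors as base times height in two ways shows that $u_{y_0}$ is within $2(k+1)\sqrt{9\lambda/(2r)}\le9k\sqrt{\lambda/r}$ of the span of the dictionary. Therefore any $y_0$ that violates this bound gives a witness. The last assertion follows from $r+d(y,c)\le2r$. □

The algorithm stops whenever Lemma 3.1 returns a witness. From now on we assume that this does not happen. The next lemma provides the patches on which dictionaries are computed. It is proved in Appendix A.

**Lemma 3.2.** *There are positive integers $J,\nu=O(k\log(k+1))$ and $h_*=O(k^3\log(k+1))$ with the following property. For every $h\ge h_*$, one can find in expected polynomial time a cover of $X$ by nonempty sets, called cores, each with one of $J$ colors, such that:*

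1. *distinct cores of the same color are more than $8h$ apart;*
2. *every core has diameter at most $(\nu-4)h$.*

In particular, at most one core of each color is within $4h$ of a given point.

## 4. A point-dependent isometry that shrinks the residual

We construct maps $\Psi_t=(F_t,G_t):X\to\mathbb R^D\oplus H_t$ for $t=0,\dots,T$. The component $F_t$ holds the output coordinates. The residual $G_t$ takes values in an auxiliary Euclidean space, and its bound decreases from stage to stage. We write
$$\rho_t(x,y)=\|\Psi_t(x)-\Psi_t(y)\|^2.$$

The construction has parameters $m\in\mathbb N$, $A>0$, $L\ge4$ and $r_*\ge1$. Set
$$D=J\big(2m+k(k+2)\big),\qquad \kappa=4J\nu^2A,$$
$$r_t=L^{T-t}r_*,\qquad h_t=\frac{r_t}{\nu},\qquad\gamma_t=\sqrt{Ar_t},\qquad\delta_t=\frac{\gamma_t}{\sqrt{J+1}},$$
where $T\ge0$ is the least integer for which $\gamma_0\ge\Delta$. For Theorem 2.1 the values are
$$m=(3J+1)(k+1),\qquad A=(J+1)(18k)^2,\qquad L=8\kappa,\qquad r_*=\nu h_*.\tag{4.1}$$

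Split $\mathbb R^D$ into $J$ orthogonal blocks of equal dimension, one for each color. Initially $F_0=0$ and $G_0(x)=x-x_0$ for a fixed $x_0\in X$. Thus $\Psi_0$ is an isometry and $\|G_0\|\le\gamma_0$.

Stage $t\ge1$ uses the cover of Lemma 3.2 with $h=h_t$. For each core $B$, fix $c_B\in B$ and let $B^*$ be the ball of radius $r_t$ about $c_B$. This ball contains the $4h_t$-neighborhood of $B$. We choose three subspaces.

1. A linear subspace $\Lambda_B\subseteq\mathbb R^D\oplus H_{t-1}$, of dimension at most $m$, that is within $\delta_t$ of every point of $\Psi_{t-1}(B^*)$. Lemma 4.2 provides it.
2. A *protected* subspace $W_B\subseteq\mathbb R^D$ of dimension at most $k(k+2)$. It is specified in Section 5 and may be arbitrary in this section.
3. An $m$-dimensional subspace $U_B$ of the block of the color of $B$, orthogonal to $\Lambda_B$ and $W_B$. It exists by counting dimensions.

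Let $P_B$ be the orthogonal projection onto $U_B$. Let $S_B$ be the projection of $\Lambda_B$ to $H_{t-1}$, let $\Pi_B$ be the orthogonal projection onto $S_B$, and fix a linear isometric embedding $\iota_B:S_B\to U_B$. Then
$$\|P_BF_{t-1}(x)\|\le\delta_t,\qquad\|(I-\Pi_B)G_{t-1}(x)\|\le\delta_t,\qquad x\in B^*.\tag{4.2}$$

Near $B$, we first empty $U_B$ by rotating its content into the residual. Where it is completely empty, we move the main part of the residual into it. The corresponding cutoffs are
$$\alpha_B(x)=\frac\pi2\min\Big\{1,\Big(3-\frac{d(x,B)}{h_t}\Big)_+\Big\},\qquad\chi_B(x)=\Big(1-\frac{d(x,B)}{h_t}\Big)_+,\qquad\varphi(x)=\frac{\chi(x)}{\|\chi(x)\|},$$
where $\chi=(\chi_B)_B$. Since the cores cover $X$, we have $\|\chi(x)\|\ge1$. A core is *active* at $x$ if $d(x,B)<3h_t$.

**Definition 4.1.** Let $H_t=\bigoplus_B(U_B\oplus H_{t-1})$. The linear map $O_t(x)$ sends $(f,g)\in\mathbb R^D\oplus H_{t-1}$ to $(\tilde f,\tilde g)\in\mathbb R^D\oplus H_t$, where
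$$\tilde f=f+\sum_B\big[(\cos\alpha_B(x)-1)P_Bf+\varphi_B(x)\,\iota_B\Pi_Bg\big],$$
$$\tilde g=\big(\sin\alpha_B(x)\,P_Bf,\ \varphi_B(x)(I-\Pi_B)g\big)_B.$$
We set $\Psi_t(x)=O_t(x)\Psi_{t-1}(x)$.

**Proposition 4.1.** *Every $O_t(x)$ is a linear isometric embedding, and the following hold.*

*(a) $\|G_t(x)\|\le\gamma_t$.*

*(b) The displacement $v(x)=F_t(x)-F_{t-1}(x)$ is a sum of at most $J$ mutually orthogonal vectors $v_B(x)\in U_B$, one for each core active at $x$, and $\|v(x)\|\le2\gamma_{t-1}$.*

*(c) If $d(x,y)\le h_t$, then $|\rho_t(x,y)-\rho_{t-1}(x,y)|\le\kappa L\,d(x,y)^2/r_t$.*

**Proof.** Let $d=d(x,y)\le h_t$. The cores that are active at $x$ or $y$ are within $4h_t$ of both points. Hence they have distinct colors, and their subspaces $U_B$ are mutually orthogonal.

If $\varphi_B(x)\ne0$, then $d(y,B)<2h_t$ and $\cos\alpha_B(y)=0$. The same holds with $x$ and $y$ interchanged. All mixed terms therefore vanish, and
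$$\begin{aligned}\langle O_t(x)(f,g),O_t(y)(f',g')\rangle={}&\langle f,f'\rangle+\langle\varphi(x),\varphi(y)\rangle\langle g,g'\rangle\\&-\sum_B\big(1-\cos(\alpha_B(x)-\alpha_B(y))\big)\langle P_Bf,P_Bf'\rangle.\end{aligned}\tag{4.3}$$
Taking $y=x$ shows that $O_t(x)$ is isometric.

Eq. (4.2) gives $\|G_t(x)\|^2\le(J+1)\delta_t^2$, which is (a). Together with (a) for the previous stage, it also gives $\|v(x)\|\le\sqrt J\delta_t+\gamma_{t-1}\le2\gamma_{t-1}$, which proves (b).

For (c), Eq. (4.3) yields
$$\begin{aligned}\rho_t(x,y)-\rho_{t-1}(x,y)={}&\|\varphi(x)-\varphi(y)\|^2\langle G_{t-1}(x),G_{t-1}(y)\rangle\\&+2\sum_B\big(1-\cos(\alpha_B(x)-\alpha_B(y))\big)\langle P_BF_{t-1}(x),P_BF_{t-1}(y)\rangle.\end{aligned}$$
Normalization is 1-Lipschitz on vectors of norm at least 1, so $\|\varphi(x)-\varphi(y)\|^2\le J(d/h_t)^2$. By Eq. (4.2), the right side is bounded in absolute value by
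$$J(d/h_t)^2\big(\gamma_{t-1}^2+\tfrac{\pi^2}4\delta_t^2\big)\le4J(d/h_t)^2\gamma_{t-1}^2=\kappa Ld^2/r_t.\qquad\square$$

Stage $t-1$ bends the data too much for Lemma 3.1 to supply $\Lambda_B$ directly. We therefore apply the lemma one stage earlier, and account for the last stage exactly.

**Lemma 4.2.** *With the parameters in Eq. (4.1), the subspaces $\Lambda_B$ can be found at every stage.*

**Proof.** Here $\delta_t=18k\sqrt{r_t}$. For $t=1$, apply Lemma 3.1 to $\Psi_0$ on $B^*$ with $r=r_1$ and $\lambda=1$.

Let $t\ge2$. Since $L\ge2\nu$, any $x,y\in B^*$ satisfy $d(x,y)\le2r_t\le h_{t-1}$. Proposition 4.1(c) gives
$$|\rho_{t-2}(x,y)-d(x,y)^2|\le\sum_{i=1}^{t-2}\frac{4\kappa Lr_t^2}{r_i}\le\frac{8\kappa r_t}L=r_t.$$
By Lemma 3.1 with $r=r_t$ and $\lambda=1$, the set $\Psi_{t-2}(B^*)$ is within $\delta_t$ of a linear subspace $V$ of dimension at most $k+1$.

Every core of stage $t-1$ that is active somewhere in $B^*$ is within $4h_{t-1}$ of $c_B$, so there are at most $J$ such cores. By Definition 4.1, all the maps $O_{t-1}(x)$, $x\in B^*$, are linear combinations of the same $3J+1$ linear maps. Let $\Lambda_B$ be the sum of the images of $V$ under these maps. It has dimension at most $m$ and contains $O_{t-1}(x)V$ for every $x\in B^*$. Since $O_{t-1}(x)$ is isometric, $\Psi_{t-1}(x)$ is within $\delta_t$ of $\Lambda_B$. □

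## 5. The approximately-isometric construction

Proposition 4.1(c) controls a pair while its distance is below the current scale. At later stages, a displacement of $x$ changes its distance to $y$ to first order, unless it is orthogonal to the direction of $y$. Protecting only the subspace from Lemma 3.1 at the current scale bounds the error of each stage, but these errors could add up. We therefore also protect the subspaces of $k+1$ suitably chosen coarser scales.

Fix a parameter $E\ge1$ and let $\tau_s=9k\sqrt{E/r_s}$, so that $\tau_{s+1}\ge2\tau_s$. For $F:X\to\mathbb R^D$ and $c\in X$, let $\mathcal K_s(F,c)$ be the symmetric convex hull of the vectors
$$\frac{F(y)-F(c)}{r_s+d(y,c)}\quad(y\in X),\qquad\tau_se_1,\dots,\tau_se_D,$$
where $e_1,\dots,e_D$ is the standard basis. These bodies increase with $s$. Writing $F(y)-F(x)$ as the difference of $F(y)-F(c)$ and $F(x)-F(c)$ shows that
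$$\mathcal K_s(F,x)\subseteq4\,\mathcal K_s(F,c)\qquad\text{if }d(x,c)\le r_s.\tag{5.1}$$
For each body, choose a dictionary of $D$ of its generating vectors. The Euclidean norm in which this dictionary is orthonormal is called the *dictionary norm* of the body.

**Definition 5.1** *(Protected subspace).* Let $B$ be a core of stage $t$, and assume that $|\rho_{t-1}-d^2|\le Ed$ for all pairs. For $1\le s\le t$, let $|\cdot|_s$ be the dictionary norm of $\mathcal K_s(F_{t-1},c_B)$. Apply Lemma 3.1 to $\Psi_{t-1}$ on $X$ with $c=c_B$, $r=r_s$ and $\lambda=E$, and let $V_s$ be the projection of the resulting subspace to $\mathbb R^D$. Every point of $\mathcal K_s(F_{t-1},c_B)$ is then within $\tau_s$ of $V_s$.

Let $a_i(s,s')$ be the product of the $i$ largest singular values of the identity map from $(\mathbb R^D,|\cdot|_s)$ to $(\mathbb R^D,|\cdot|_{s'})$. With $\Gamma=16D^2$ and $\eta=\frac12\Gamma^{-3(k+1)}$, define
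$$\sigma_i=\min\{s\in\{1,\dots,t\}:a_i(s,t)\ge\eta\},\qquad W_B=V_t+V_{\sigma_1}+\dots+V_{\sigma_{k+1}}.$$

The minimum exists because $a_i(t,t)=1$, and $\dim W_B\le k(k+2)$. Informally, $\sigma_i$ is the coarsest scale at which $i$ independent directions already had their present size.

> **Algorithm 5.1.** Multiscale approximately-isometric embedding.
>
> **Input:** A Euclidean set $X$, scaled so that $\mu=1$, and a dimension $k$.
>
> **Output:** A witness or a map $X\to\mathbb R^D$.
>
> 1. Set $F_0=0$ and $G_0(x)=x-x_0$.
> 2. For $t=1,\dots,T$:
>    - Compute the colored cover at scale $h_t$ (Lemma 3.2).
>    - For each core $B$, compute $\Lambda_B$ (Lemma 4.2), $W_B$ (Definition 5.1) and $U_B$.
>    - If a call to Lemma 3.1 finds a witness, return it.
>    - Set $\Psi_t(x)=O_t(x)\Psi_{t-1}(x)$ for all $x$ (Definition 4.1).
> 3. Return $F_T$.

### 5.1. Distance accuracy

**Theorem 5.1.** *Let $\Theta=Ck^2\log(2D)$ be the bound in Lemma 5.2 below, and put*
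$$E_0=2\kappa L+40AL\nu+576\,\nu k\Theta\sqrt{JALE}.$$
*If $E\ge\max\{1,AL,E_0\}$, then at every stage*
$$|\rho_t(x,y)-d(x,y)^2|\le E_0\,d(x,y),\qquad x,y\in X.\tag{5.2}$$
*Consequently, $F_T$ is $(E_0+2\gamma_T)$-isometric.*

The proof uses the following lemma, which is proved in Appendix B. For $x\in X$ and $1\le s\le t$, let $\omega_t(x,s)$ be the maximum of $\operatorname{dist}(u,W_B)/\tau_t$ over the cores $B$ of stage $t$ that are active at $x$, and over $u\in\mathcal K_s(F_{t-1},c_B)$.

**Lemma 5.2.** *Assume that $E\ge AL$ and that stages $1,\dots,t'$ have been carried out. Then, for all $x\in X$ and $1\le s\le t'$,*
$$\sum_{t=s}^{t'}\omega_t(x,s)\le\Theta=Ck^2\log(2D).$$

**Proof of Theorem 5.1.** Eq. (5.2) holds at stage 0. Suppose that it holds before stage $t'$. Since $E_0\le E$, Definition 5.1 applies at stage $t'$. Fix $x\ne y$ and let $d=d(x,y)$.

By Proposition 4.1(c), the stages with $h_t\ge d$ change the squared distance by a total of at most
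$$\sum_{t:\,h_t\ge d}\kappa Ld^2/r_t\le2\kappa Ld.$$
If no other stages remain, we are done. Otherwise, let $s\ge1$ be the first stage with $h_s<d$, so that $r_s<\nu d$.

Consider $s\le t\le t'$ and put $z=F_{t-1}(y)-F_{t-1}(x)$. Parts (a) and (b) of Proposition 4.1 give
$$|\rho_t(x,y)-\rho_{t-1}(x,y)|\le2|\langle z,v(x)\rangle|+2|\langle z,v(y)\rangle|+20\gamma_{t-1}^2.$$
Here $16\gamma_{t-1}^2$ bounds $\|v(x)-v(y)\|^2$, and $4\gamma_{t-1}^2$ bounds the change in the squared distance between the residuals. These last terms sum over $t\ge s$ to at most $40ALr_s\le40AL\nu d$.

If $B$ is active at $x$, then $d(x,c_B)\le r_t\le r_s$. By Eq. (5.1),
$$z\in4(r_s+d)\,\mathcal K_s(F_{t-1},c_B),$$
and $4(r_s+d)\le8\nu d$. We also have $v_B(x)\perp W_B$ and $\sum_B\|v_B(x)\|\le2\sqrt J\gamma_{t-1}$. Therefore
$$|\langle z,v(x)\rangle|\le16\,\nu d\sqrt J\,\gamma_{t-1}\tau_t\,\omega_t(x,s)=144\,\nu kd\sqrt{JALE}\;\omega_t(x,s).$$
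The same estimate holds at $y$. Summing with Lemma 5.2 proves Eq. (5.2) at stage $t'$.

Finally, $|\sqrt{\rho_T}-d|\le|\rho_T-d^2|/d\le E_0$, and deleting $G_T$ changes each distance by at most $2\gamma_T$. □

The current error enters $E_0$ only through $\sqrt E$. This allows the induction to close with a value of $E$ that depends on $k$ alone.

**Proof of Theorem 2.1.** Use Eq. (4.1) and take
$$E=4\kappa L+80AL\nu+(1152\,\nu k\Theta)^2JAL.$$
Then $E\ge\max\{1,AL,E_0\}$. Up to powers of $\log(k+1)$, the quantities $J,\nu,\Theta,A,L$ are of order at most $k,k,k^2,k^3,k^6$, respectively. Hence $E+2\gamma_T\le Ck^{19}$. The dimension is $D=O(kJ^2)=O(k^3\log^2(k+1))$.

If $\mu\ge\beta_k(X)$, no witness exists and the algorithm returns a map. Letting $\mu$ decrease to $\beta_k(X)$ gives the asserted inequality. The running time is verified in Section 5.2. □

### 5.2. Computational complexity

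There are $O(\log(2+\Delta))$ stages, each with at most $Jn$ cores. A core requires $O(T)$ dictionaries and SVDs, followed by linear algebra to form $\Lambda_B$, $W_B$ and $U_B$.

To keep the auxiliary dimension from growing, we replace $H_t$ after each stage by the span of the $n$ vectors $G_t(x)$. The subspaces produced in Lemma 4.2 are projected accordingly, which increases neither their dimension nor their distance from the data. Thus all matrices have size polynomial in $n$ and $D$. Randomness is used only to find the covers, so it affects the running time and not the guarantee.

The value of $\beta_k(X)$ need not be known. One may start from any tolerance $\mu_0>0$ and double $\mu$ until a map is returned. Its error is at most $Ck^{19}\max\{\mu_0,\beta_k(X)\}$.

### 5.3. Trading dimension for accuracy

**Proof of Theorem 2.2.** Scale so that $\mu=1$. Then no witness exists. Let $X'$ be a maximal subset of $X$ whose points are at least $1+\varepsilon$ apart.

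A 1-isometric map into $\mathbb R^k$ multiplies each distance of $X'$ by a factor between $\varepsilon/2$ and 2. Hence, for all $r\ge h>0$, a ball of radius $r$ in $X'$ contains at most $(Cr/(\varepsilon h))^k$ points at mutual distances at least $h$. Appendix A uses the condition $h\ge h_*$ only to obtain such a count. Therefore Lemma 3.2 holds for $X'$ and all $h>0$, with $J,\nu=O(k\log(2k/\varepsilon))$.

For a parameter $R\ge1$, run the construction on $X'$ with
$$r_*=1,\qquad L=4,\qquad E=1,\qquad A=\frac{(J+1)(18k)^2}R,\qquad m=(k+1)\lceil(CR/\varepsilon)^k\rceil.$$
Since $\log D=O(k\log(2kR/\varepsilon))$, we have
$$E_0+2\gamma_T+AL\le(2k/\varepsilon)^CR^{-1/2}\log(2R).$$
Choose $R=(2k/\varepsilon)^{O(1)}$ so that the right side is at most $\varepsilon$. The condition on $E$ in Theorem 5.1 then holds.

It remains to replace Lemma 4.2. Cover $B^*$ by at most $(CR/\varepsilon)^k$ balls of radius $r_t/R$. If this radius is less than 1, each ball is a single point, whose image lies on a line through the origin. Otherwise, Eq. (5.2) at stage $t-1$ allows us to apply Lemma 3.1 to $\Psi_{t-1}$ on each ball with $\lambda=1$. In both cases, the image of each ball is within $18k\sqrt{r_t/R}=\delta_t$ of a subspace of dimension at most $k+1$. Let $\Lambda_B$ be the sum of these subspaces.

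The induction in Theorem 5.1 now gives an $\varepsilon$-isometric map of $X'$. Give each point of $X$ the image of a nearest point of $X'$. The total error is at most $\varepsilon+2(1+\varepsilon)$, and we rescale $\varepsilon$. The running time is bounded as in Section 5.2, with $O(\log R)$ additional stages. □

## 6. Lower bounds

We first show that the embedding has to be nonlinear.

**Proposition 6.1.** *For every integer $l\ge1$ and every $\lambda>0$, there is a Euclidean set $X$ of $l(l+1)$ points with $\mu_2(X)\le1$, on which every $\lambda$-isometric affine map has rank at least $l$.*

**Proof.** Enumerate the vectors $e_a$ and $e_a+e_b$, $a<b$, of $\mathbb R^l$ as $v_1,v_2,\dots$. For a large $w$, let $X$ consist of the points $(4w^2i,0)$ and $(4w^2i,wv_i)$.

Replacing $v_i$ by $\|v_i\|$ maps $X$ into the plane. This preserves distances between points with the same index, and changes any other squared distance by at most $4w^2\le d$. Hence $\mu_2(X)\le1$.

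The linear part of a $\lambda$-isometric affine map preserves the length of each $(0,v_i)$ up to $\lambda/w$. For large $w$, polarization shows that the images of the vectors $(0,e_a)$ are nearly orthonormal, and thus independent. □

If $X$ lies within $\lambda/2$ of a flat, then the orthogonal projection onto that flat is $\lambda$-isometric. Proposition 6.1 therefore applies to every method that approximates the points themselves by a subspace.

Next, we show that Theorem 2.1 is false with $D=k$, and even with $D=15k/8-O(1)$, whatever constant replaces $Ck^{19}$.

**Theorem 6.2.** *Let $k\ge3$ and $D<k+\max\{1,\,7\lfloor k/8\rfloor-7\}$. There are finite Euclidean sets $X_w$ for which $\beta_k(X_w)$ is bounded while $\mu_D(X_w)\to\infty$ as $w\to\infty$.*

**Proof.** Let $\mathcal M$ be a compact smooth submanifold of the unit ball of $\mathbb R^{k-l}$. Let $\xi$ be a smooth rank $l$ subbundle of a trivial Euclidean bundle over $\mathcal M$. Implied constants in this proof may depend on $k$, $\mathcal M$ and $\xi$.

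Choose a finite $1/w$-dense set $\{y_a\}$ in $\mathcal M$, and an orthonormal basis $(v_{a,i})_i$ of each fiber $\xi_{y_a}$. Let $X_w$ consist of the origin and the points
$$(w^2e_j,0),\qquad(w^2y_a,0),\qquad(w^2y_a,wv_{a,i}).$$

*Small subsets.* A subset of at most $k+2$ points involves at most $k+2$ base points $y_a$. Take their minimum spanning tree. Choose orthonormal bases of their fibers successively along the tree, so that the bases at adjacent vertices $y,y'$ differ by $O(\|y-y'\|)$. No edge on the tree path between two vertices is longer than their distance, so the same bound holds for all pairs.

Expressing the fiber components in these bases maps the subset into $\mathbb R^k$. Squared distances change by $O(w^2\|y-y'\|)=O(d)$. Hence $\beta_k(X_w)=O(1)$.

*The entire set.* Let $f:X_w\to\mathbb R^D$ be $\lambda$-isometric, with $f(0)=0$ and $1\le\lambda\le w$. Put
$$f_j=\frac{f(w^2e_j,0)}{w^2},\qquad f_{a,i}=\frac{f(w^2y_a,wv_{a,i})-f(w^2y_a,0)}w.$$
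By polarization, $f$ changes the inner product of two difference vectors by $O(\lambda(\Delta'+\lambda))$, where $\Delta'$ is the diameter of their four endpoints. Fix $y\in\mathcal M$, and consider the indices $a$ with $\|y_a-y\|\le2/w$. The inner products among the vectors $f_j$ and $f_{a,i}$ then agree with those among $(e_j,0)$ and $(0,v_{a,i})$ up to $O(\lambda/w)$.

Let $(\zeta_a)$ be a continuous partition of unity on $\mathcal M$, with $\zeta_a$ supported within $2/w$ of $y_a$. For $(z,v)\in\mathbb R^{k-l}\oplus\xi_y$, define
$$S_y(z,v)=\sum_jz_jf_j+\sum_{a,i}\zeta_a(y)\langle v,v_{a,i}\rangle f_{a,i}.$$
The projection onto $\xi_y$ is Lipschitz in $y$, so
$$\|S_y(z,v)\|^2=\big(1+O(\lambda/w)\big)\big(\|z\|^2+\|v\|^2\big).$$
If $\lambda/w$ is small enough, $S$ embeds $\mathbb R^{k-l}\oplus\xi$ in the trivial bundle of rank $D$. The complement has rank $D-k$. By the Whitney product formula [16], its total Stiefel–Whitney class is the inverse of that of $\xi$. This inverse must therefore vanish in all degrees above $D-k$. If it does not, then $\mu_D(X_w)$ grows at least linearly in $w$.

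*Choice of the bundle.* For the Möbius line bundle over a circle, the inverse class is nonzero in degree 1. This settles $D<k+1$ for all $k\ge3$.

For $k\ge16$, let $l=\lfloor k/8\rfloor-1$ and $\mathcal M=(\mathbb{RP}^7)^l$. The manifold $\mathbb{RP}^7$ is parallelizable and embeds in $\mathbb R^{15}$. Its normal bundle is stably trivial of rank $8>7$, and is thus trivial. Hence $\mathbb{RP}^7\times\mathbb R^8$ embeds in $\mathbb R^7\times\mathbb R^8$. By iteration, $\mathcal M$ embeds in $\mathbb R^{7l+8}\subseteq\mathbb R^{k-l}$.

Let $\xi$ be the sum of the $l$ tautological line bundles, with first classes $x_1,\dots,x_l$. Its inverse class is $\prod_i(1+x_i+\dots+x_i^7)$, which is nonzero in degree $7l$. This settles $D<k+7l$. □

## 7. Discussion and future work

Up to polynomial factors in the dimension and in the error, the dimension needed to preserve all distances of a Euclidean dataset additively is determined by its small subsets, and it can be attained in polynomial time. For diffusion maps, the algorithm either produces a short representation with a guarantee for every pair, or exhibits $k+2$ data points that rule out dimension $k$. Three questions remain.

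**Dimension.** The smallest $D$ for which $\mu_D(X)\le C(k)\beta_k(X)$ always holds lies between $15k/8-O(1)$ and $O(k^3\log^2(k+1))$. We do not know whether it is linear in $k$.

**General metrics.** Corollary 2.3 applies to arbitrary dissimilarities, but the statement about small subsets is proved only for Euclidean inputs. An analogue for all metric spaces, with Menger's $k+3$ points, is left open.

**Cost.** The constants were not optimized and are too large for direct practical use. The algorithm also uses all pairwise distances, so it shortens the diffusion coordinates without accelerating their computation.

## Appendix A. Proof of Lemma 3.2

We combine the random ball carving of [13] with the local lemma, as was done for doubling spaces in [1,10].

Let $Y$ be a maximal subset of $X$ whose points are at least $h$ apart. For an integer $Q$, put $\nu=20Q$ and $h_*=(72k)^2\nu$. Apply Lemma 3.1 to the identity map on the ball of radius $\nu h$ about each point of $Y$. This ball is within $18k\sqrt{\nu h}\le h/4$ of a $k$-flat, so its points of $Y$ have projections at least $h/2$ apart. By volume, there are at most $Z=(80Q+1)^k$ of them. Choose $Q=O(k\log(k+1))$ with $Z2^{-Q}\le1/6$.

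Order $Y$. Each $y\in Y$ independently draws a positive integer $g_y$ with $\Pr(g_y\ge i)=2^{1-i}$, which is then truncated at $Q$. A point $z\in Y$ is *captured* by the first $y$ with $d(z,y)\le10hg_y$. It is *safe* if $d(z,y)\le10h(g_y-1)$ for this $y$.

Only centers within $10Qh$ of $z$ are relevant. If their variables were not truncated, memorylessness would make $z$ safe with probability at least $1/2$. Truncation changes one of these variables with probability at most $Z2^{-Q}$. Hence $z$ is safe with probability at least $1/3$.

Suppose that $z$ and $z'$ are safe and are captured by $y$ and by a later $y'$, respectively. Then $d(z',y)>10hg_y$, so $d(z,z')>10h$. Assign each point of $X$ to a nearest point of $Y$, and define the core of $y$ as the set of points assigned to the safe points captured by $y$. These cores are more than $8h$ apart and have diameter at most $20(Q-1)h+2h\le(\nu-4)h$.

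Repeat the experiment independently for each of $J$ colors. The event that $z$ is never safe has probability at most $(2/3)^J$, and it shares variables with at most $Z-1$ other such events. Choose $J=O(\log Z)$ with $e(2/3)^JZ\le1$. Under this condition, the Moser–Tardos algorithm [17] finds an outcome that avoids all these events after an expected $O(n)$ resamplings. The nonempty cores of this outcome cover $X$. □

## Appendix B. Proof of Lemma 5.2

We write $a\preceq b$ for $a\le\Gamma^{Ck}b$.

**Dictionary norms.** Let $\mathcal K$ be one of the bodies, with gauge $\|\cdot\|_{\mathcal K}$ and dictionary norm $|\cdot|$. By Cramer's rule, each generator has coefficients of absolute value at most 2 in the dictionary. Hence
$$|u|\le2\sqrt D\,\|u\|_{\mathcal K},\qquad\|u\|_{\mathcal K}\le\sqrt D\,|u|.$$
It follows that, for two such bodies,
$$\mathcal K\subseteq8\sqrt D\,\mathcal K'\quad\Longrightarrow\quad|\cdot|'\le\Gamma|\cdot|.\tag{B.1}$$

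**A single stage.** Fix a core $B$ of stage $t$, and use the notation of Definition 5.1. For $s\le s'\le t$ and $v\in\mathbb R^D$, the estimates above give
$$|v|_{s'}\le\Gamma|v|_s,\qquad\operatorname{dist}(v,V_s)\le\Gamma\tau_s|v|_s,\qquad|v|_s\le\Gamma\|v\|/\tau_s.\tag{B.2}$$
Let $\operatorname{vol}_s$ denote the volume of a parallelepiped in the norm $|\cdot|_s$. Then $a_i(s,s')$ is the largest ratio $\operatorname{vol}_{s'}/\operatorname{vol}_s$ over independent $i$-tuples.

Let $u\in\mathcal K_s(F_{t-1},c_B)$, so that $|u|_s\le\Gamma$. We claim that, for $\Omega=\Gamma^{Ck}$,
$$\frac{\operatorname{dist}(u,W_B)}{\tau_t}\le\min\Big\{1,\Omega\frac{\tau_s}{\tau_t}\Big\}+\frac{\tau_\sigma}{\tau_t}\min\{1,\Omega\,a_i(s,\sigma)\},\tag{B.3}$$
where either the second term is absent, or $1\le i\le k+1$ and $\sigma=\sigma_i>s$. Since $V_t\subseteq W_B$, the left side is always at most 1.

Suppose first that $\sigma'=\sigma_{k+1}\le s$. Every $(k+1)$-dimensional subspace contains a nonzero vector $v$ orthogonal to $V_{\sigma'}$. By Eq. (B.2),
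$$|v|_t\le\Gamma^2(\tau_{\sigma'}/\tau_t)|v|_{\sigma'}.$$
Complete $v$ to a basis of the subspace that is orthogonal in $|\cdot|_{\sigma'}$. Hadamard's inequality gives
$$\eta\le a_{k+1}(\sigma',t)\le\Gamma^{k+2}\tau_{\sigma'}/\tau_t\le\Gamma^{k+2}\tau_s/\tau_t.$$
The first term of Eq. (B.3) is therefore 1, and the claim holds.

Otherwise, let $i$ be the least index with $\sigma_i>s$, and put $\sigma=\sigma_i$. If $i=1$, Eq. (B.2) directly gives $\operatorname{dist}(u,V_\sigma)\preceq\tau_\sigma a_1(s,\sigma)$.

If $i>1$, put $\sigma'=\sigma_{i-1}\le s$. There is an $(i-1)$-tuple $\mathbf b$, orthonormal in $|\cdot|_{\sigma'}$, with $\operatorname{vol}_t(\mathbf b)\ge\eta$. Since $\sigma'\le s<\sigma\le t$, Eq. (B.2) gives
$$\operatorname{vol}_s(\mathbf b)\preceq1\preceq\operatorname{vol}_\sigma(\mathbf b).$$
On the span $S$ of $\mathbf b$, the singular values of the identity from $|\cdot|_{\sigma'}$ to $|\cdot|_\sigma$ are at most $\Gamma$, and their product is $\operatorname{vol}_\sigma(\mathbf b)$. Thus $|v|_{\sigma'}\preceq|v|_\sigma$ for $v\in S$.

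Write $u=v+z$, where $v\in S$ and $z$ is orthogonal to $S$ in $|\cdot|_\sigma$. Then $|v|_{\sigma'}\preceq|v|_\sigma\le|u|_\sigma\preceq1$, and
$$\operatorname{vol}_\sigma(\mathbf b)\,|z|_\sigma=\operatorname{vol}_\sigma(\mathbf b,u)\le a_i(s,\sigma)\operatorname{vol}_s(\mathbf b)\,|u|_s\preceq a_i(s,\sigma).$$
Since $W_B$ contains $V_{\sigma'}+V_\sigma$, we obtain
$$\operatorname{dist}(u,W_B)\le\operatorname{dist}(v,V_{\sigma'})+\operatorname{dist}(z,V_\sigma)\preceq\tau_s+\tau_\sigma a_i(s,\sigma).$$
For both $i=1$ and $i>1$, we also have $\operatorname{dist}(u,W_B)\le\tau_\sigma\le\tau_t$, because the bodies increase with $s$. Together these bounds prove Eq. (B.3).

**Reference norms.** Fix $x$. Let $|\cdot|^*_s$ be the dictionary norm of $\mathcal K_s(F_{s-1},x)$, and define $a_i^*(s,s')$ from these norms. By the description in terms of volumes,
$$a_i^*(s,s'')\le a_i^*(s,s')\,a_i^*(s',s'').\tag{B.4}$$

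For $t\ge s$, Proposition 4.1(b) gives $\|F_{t-1}(y)-F_{s-1}(y)\|\le4\gamma_{s-1}$ for all $y$. Corresponding generators of $\mathcal K_s(F_{t-1},x)$ and $\mathcal K_s(F_{s-1},x)$ therefore differ by at most
$$8\gamma_{s-1}/r_s=8\sqrt{AL/r_s}\le\tau_s.$$
Hence each of these bodies is contained in $1+\sqrt D$ times the other. By Eqs. (5.1) and (B.1), this has two consequences.

1. $a_i^*(s,s')\le\Gamma^{k+1}$ for $s\le s'$ and $i\le k+1$.
2. For every core active at $x$, its norms $|\cdot|_s$ are within a factor $\Gamma$ of the norms $|\cdot|_s^*$. Its numbers $a_i$ are thus within a factor $\Gamma^{2(k+1)}$ of the numbers $a_i^*$.

**Summation.** For each $t\in[s,t']$, apply Eq. (B.3) to a core and a vector that attain $\omega_t(x,s)$. Since $\tau_s/\tau_t\le2^{s-t}$, the first terms sum to $O(\log\Omega)$.

Group the stages that have a second term by the index $i$, the lag $\ell=t-\sigma$, and the residue of $t$ modulo $\ell+1$. Let $t_1<t_2<\cdots$ be one group. The intervals $[t_j-\ell-1,t_j]$ have disjoint interiors, and they begin no earlier than $s$ because $\sigma>s$. The minimality of $\sigma$ gives $a_i(\sigma-1,t)<\eta$. By the second consequence above,
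$$a_i^*(t_j-\ell-1,t_j)\le\tfrac12\Gamma^{-(k+1)}.$$

The interval $[s,t_j-\ell]$ consists of the first $j-1$ of these intervals and at most $j$ gaps. Eq. (B.4) and the first consequence give
$$a_i^*(s,t_j-\ell)\le\Gamma^{k+1}2^{1-j}.$$
Thus $a_i(s,\sigma)\preceq2^{-j}$ at stage $t_j$, and the group contributes at most
$$2^{-\ell}\sum_{j\ge1}\min\{1,\Gamma^{Ck}2^{-j}\}=O(2^{-\ell}k\log\Gamma).$$
There are at most $(k+1)(\ell+1)$ groups with lag $\ell$. Summing over $\ell\ge0$ gives $O(k^2\log\Gamma)=O(k^2\log(2D))$. □
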